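# Regularization breaks the periodicity of optimal agent-state-based policies in POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic policies and entropy regularization are two ways to compensate for an agent state that is not an information state, and recent Q-learning algorithms combine them. We show that regularization can destroy the optimality of periodic policies. For discounted reward, the state distribution under the optimal regularized policy can approximately follow any dynamical system that expands more slowly than $\gamma^{-1/2}$. This gives open sets of three-state POMDPs whose optimal policy is eventually periodic without regularization and chaotic with it. For average reward, we find sets of POMDPs of positive measure whose optimal policy is periodic without regularization and quasi-periodic with it. For these models we determine the loss of every period up to a constant factor. With $2k+1$ states, an $\varepsilon$-optimal periodic policy needs period $\varepsilon^{-k/(2k+2)+o(1)}$, whereas period $\varepsilon^{-o(1)}$ suffices in every unregularized model with positive transitions. The regularizer can be arbitrarily small compared with the rewards.

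## I. Introduction

Reinforcement learning (RL) algorithms for partially observable Markov decision processes (POMDPs) usually act on an agent state, such as the latest observation. An agent state need not be Markov, so deterministic stationary policies can be improved both by randomizing and by varying the decision rule with time [3].

Sinha, Geist and Mahajan proposed learning periodic policies as a finite substitute for general time-varying ones [2]. They then added policy regularization and studied the convergence of the resulting algorithm, RePASQL [1]. They note that its limit need not be an optimal agent-state-based policy. This raises a question that precedes the choice of algorithm: once the objective is regularized, is a periodic policy the right target, and how long must the period be?

In a fully observed MDP, regularization leaves the optimal policy stationary [4]. Without regularization, there is also good evidence for periodic policies under partial observation. They are near-optimal in blind MDPs [5], and a theorem of Bressaud and Quas [6] implies that their loss decays faster than any power of the allowed period. In ergodic optimization, aperiodic optimizers exist [9], but periodic ones are typical [7], [8]. The example with an aperiodic optimum that motivates [2] has infinitely many states.

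In this paper we show that the regularized problem behaves differently. Chaotic and quasi-periodic optimal policies occur on sets of finite POMDPs of positive measure, and the price of periodicity becomes polynomial. In the same models, removing the regularizer restores periodicity.

The closest precedents lie outside RL. Boldrin and Montrucchio [10] realized arbitrary smooth maps as optimal growth paths, using a freely chosen utility on a continuum and a small discount factor. We borrow their idea of penalizing the distance to a target map. Quasi-periodic ground states are familiar in physics [11], and the minimizing property of Kolmogorov–Arnold–Moser (KAM) tori is part of Mather theory [12]. Our Newton scheme follows [13], [14], with additional hyperbolic directions as in [15]. The new ingredient is a lemma showing that finite POMDPs with the standard entropy regularizer approximate arbitrary variational problems in an analytic norm. Cycling of learning iterates [16] is a different phenomenon, since our results concern the exact optimum.

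*Notation:* $\Delta(\mathsf S)$ is the set of distributions on $\mathsf S$, and $|\cdot|$ is the Euclidean norm or cardinality. We write $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $|\cdot|_{\mathbb T}$ for the distance to zero on a torus. For a function $f$ on $\mathbb T^k$, $\langle f\rangle$ is its mean and $\|f\|_\ell$ is the supremum of its holomorphic extension on $\max_j|\operatorname{Im}\vartheta_j|<\ell$.

## II. Background

### A. Entropy regularization

For $\beta>0$ and $p\in\Delta(\mathsf A)$, let $\Omega(p)=\beta^{-1}\sum_a p(a)\ln p(a)$. Then

$$\max_p\Big\{\sum_a p(a)Q(a)-\Omega(p)\Big\}=\beta^{-1}\ln\sum_a e^{\beta Q(a)},\tag{1}$$

and the unique maximizer is $p(a)\propto e^{\beta Q(a)}$. KL regularization differs by a linear term, which can be absorbed in the reward.

### B. Two facts from dynamical systems

Call $\omega\in\mathbb T^k$ *$\kappa$-Diophantine* if $|j\cdot\omega|_{\mathbb T}\ge\kappa|j|^{-k-1}$ for all nonzero $j\in\mathbb Z^k$. The first fact is classical and follows by dividing Fourier coefficients.

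**Fact 1.** Let $\omega$ be $\kappa$-Diophantine, $0<\tau<\ell\le1$, $\|f\|_\ell<\infty$ and $\langle f\rangle=0$. The equation $\chi(\cdot+\omega)-\chi=f$ has a unique continuous solution of mean zero, and $\|\chi\|_{\ell-\tau}\le C(k,\kappa)\tau^{-2k-1}\|f\|_\ell$.

**Fact 2 (Bressaud and Quas [6]).** Let $f$ be Hölder on the full shift over a finite alphabet. Its largest integral over invariant measures exceeds its largest average over orbits of period at most $\bar L$ by $O(\bar L^{-n})$, for every $n$.

## III. System model and regularized agent-state-based policies

A *model* $\theta=(P,O,r)$ has finite sets of states $\mathsf S$, actions $\mathsf A$ and observations $\mathsf Y$. It evolves as $s_{t+1}\sim P(\cdot\mid s_t,a_t)$ and $y_t\sim O(\cdot\mid s_t)$, with reward $r(s_t,a_t)$. All entries of $P$ and $O$ are positive. Openness and Lebesgue measure refer to the space of all such triples. The set $\mathsf Y$ is arbitrary and fixed throughout.

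As in the experiments of [1], the agent state is $z_t=y_t$. A policy is a sequence of decision rules $\pi_t:\mathsf Y\to\Delta(\mathsf A)$. The law $x_t$ of $s_t$ obeys a deterministic recursion $x_{t+1}=\Phi(x_t,\pi_t)$, and

$$\|\Phi(x,\pi)-\Phi(x',\pi')\|_1\le(1-\min P)\|x-x'\|_1+\max_y\|\pi(y)-\pi'(y)\|_1.\tag{2}$$

The expected regularized reward is

$$\bar r(x,\pi)=\sum_{s,y}x(s)O(y\mid s)\Big[\sum_a\pi(a\mid y)r(s,a)-\Omega(\pi(y))\Big].$$

The *discounted* performance is $\sum_{t\ge1}\gamma^{t-1}\bar r(x_t,\pi_t)$. It has a maximizer by compactness. The *average* performance is $\bar J=\liminf_n n^{-1}\sum_{t\le n}\bar r(x_t,\pi_t)$, which does not depend on $x_1$ by (2). The *unregularized* problem omits $\Omega$.

A policy is *$L$-periodic* if $\pi_{t+L}=\pi_t$ for all $t$. It is *asymptotically periodic* if $\pi_{t+L}-\pi_t\to0$ for some $L$.

When $|\mathsf S|=d+1$, we choose affinely independent points $e_s\in\mathbb R^d$ and identify a distribution $x$ with $\sum_s x(s)e_s$. Thus $\Delta(\mathsf S)$ becomes a simplex $\Sigma\subset\mathbb R^d$.

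**Definition 1.** A model with $d+1$ states is *$C$-regular* at $\beta$ if $|r|\le C$, $\min P\ge1/C$ and $|\mathsf A|\le C\beta^{2d}$.

In such models the rewards and the mixing time are bounded independently of $\beta$, while $|\Omega|\le\beta^{-1}\ln|\mathsf A|\to0$ as $\beta\to\infty$.

## IV. Main result

We begin with discounted performance.

**Theorem 1.** Fix $\gamma\in(0,1)$. Let $F:\mathbb R^d\to\mathbb R^d$ be $C^1$, and let $\mathsf D$ be compact with $F(\mathsf D)\subset\operatorname{int}\mathsf D$. Suppose that, for some $m$, the iterate $F^m$ satisfies

$$\gamma^m\|DF^m(x)\|^2<1\qquad\text{for all }x\in\mathsf D.$$

For every $\varepsilon>0$ there are a constant $C$ and a simplex $\Sigma\supset\mathsf D$ such that, for every $\beta\ge1$, the following holds on a nonempty open set of $C$-regular models with $d+1$ states. From each $x_1\in\mathsf D$ the optimal regularized policy is unique, and under it

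$$x_{t+1}=\tilde F(x_t).$$

Here $\tilde F:\mathsf D\to\mathsf D$ depends only on the model, and $\tilde F-F$ has supremum norm and Lipschitz constant at most $\varepsilon$.

**Corollary 1.** For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. For every $\beta\ge1$ there are nonempty open sets $\mathcal M$ of $C$-regular three-state models and $\mathcal R$ of initial distributions such that, for each model in $\mathcal M$:

1. From every $x_1\in\mathcal R$, the unregularized problem has an eventually periodic optimal policy.
2. The regularized optimum follows the doubling map. That is, there are an integer $m$ and a continuous map $\Theta$ from an annulus containing $\mathcal R$ onto $\mathbb T$ such that $\Theta(x_{1+jm})=2^j\Theta(x_1)$ for all $j$ and all $x_1$ in the annulus.
3. For almost every $x_1\in\mathcal R$, the unique optimal regularized policy is not asymptotically periodic.

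*Proof.* See Appendix C.

**Remark 1.** The map $F$ may have cycles, invariant tori or strange attractors, provided that it meets the expansion bound. The aperiodicity is not caused by slow mixing or by ties: the state forgets its past at a uniform rate, and the optimum is unique.

## V. Regularized periodic policies

Discounting hides the cost of distant decisions, so we compare periods by average performance. Define

$$\operatorname{Loss}(L)=\sup_{\text{all policies}}\bar J-\max_{L\text{-periodic policies}}\bar J .$$

The following baseline consists of a standard bound and a consequence of Fact 2.

**Proposition 1.** In every model, $\operatorname{Loss}(L)=O(1/L)$. Without regularization, $\min_{L\le\bar L}\operatorname{Loss}(L)=O(\bar L^{-n})$ for every $n$.

*Proof.* Let $V_L$ be the best $L$-step total over policies and initial distributions. Then $\sup\bar J\le V_L/L$. By (2), changing the initial distribution changes such a total by $O(1)$. Repeating a best block therefore earns $V_L/L-O(1/L)$.

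Without regularization, deterministic rules attain $V_L$. By (2), the reward generated by a left-infinite sequence of deterministic rules is a Hölder function of that sequence. Its largest invariant integral is $\lim V_L/L=\sup\bar J$, so Fact 2 applies. ∎

Regularization invalidates the second conclusion.

**Theorem 2.** For every $k\ge1$ there is a constant $C$ such that, for every $\beta\ge1$, the following holds on a set of positive Lebesgue measure of $C$-regular models with $2k+1$ states.

1. Without regularization, a deterministic periodic policy is optimal.
2. With regularization, there is an optimal policy $\pi_t=\Pi(t\omega)$, where $\Pi$ is real analytic on $\mathbb T^k$ and $\omega$ is Diophantine. Both depend on the model.
3. For every $L\ge1$, the regularized loss satisfies
$$\frac1C\,\frac{|L\omega|_{\mathbb T}^2}{L^2}\le\operatorname{Loss}(L)\le C\,\frac{|L\omega|_{\mathbb T}^2}{L^2}.$$
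In particular, no periodic policy is optimal.
4. As $\bar L\to\infty$, $\ \min_{L\le\bar L}\operatorname{Loss}(L)=\bar L^{-2-2/k+o(1)}$.

*Proof.* See Appendix D.

**Remark 2.** The lower bound applies to every algorithm that returns an $L$-periodic policy. This includes RePASQL with any behavior policy and any discount factor. The good periods are the denominators of good rational approximations to $\omega/2\pi$. A clock that rotates by $\omega$ removes the loss entirely.

## VI. Construction of the models

Call a model *resetting* if $O$ is uniform and $P(\cdot\mid s,a)$ does not depend on $s$. Our models are perturbations of the following resetting model. We put $\gamma=1$ when treating average performance.

An action is a pair $a=(w,u)\in\mathbb R^d\times\mathbb R^d$ from a finite grid. The next state has law $u$, and

$$r(s,a)=f(w,u)+M\,w\cdot e_s-\tfrac M2\big(|w|^2+\gamma|u|^2\big).\tag{3}$$

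For large $M$, the quadratic score makes $w$ an accurate forecast of $x_t$. The agent therefore earns about $f(x_t,x_{t+1})$, up to telescoping terms. Without regularization it selects grid points, and its choices eventually repeat. The regularizer spreads its choice over neighboring points, so the mean of $u$ can vary continuously.

To make this precise, given constants $M$ and $m_0$, define the *cost*

$$\Lambda(x,u)=m_0+\tfrac M2|x|^2-\tfrac{\gamma M}2|u|^2-\max\{\bar r(x,\pi):\Phi(x,\pi)=u\},\tag{4}$$

with $\Lambda=+\infty$ if no rule is feasible. The quadratic terms telescope. Maximizing performance thus amounts to minimizing the discounted or average cost of the path $(x_t)$ and using rules that attain the maximum in (4).

**Lemma 1.** Fix $d$, $\gamma\in(0,1]$ and $R\ge1$. There is a simplex $\Sigma$ containing the ball of radius $R$ with the following property. Let $\eta>0$, and let $\Lambda^0_c(x,u)$ be a real polynomial whose coefficients are trigonometric polynomials in $c\in\mathbb T^k$. There are $M$ and $C$ such that, for every $\beta\ge1$, one can choose $m_0$ and resetting models $\theta_c$, continuous in $c$, as follows. For all perturbations $\delta$ of $(P,O,r)$ in a neighborhood of zero and all $c$, the model $\theta_c+\delta$ is $C$-regular and its cost $\Lambda_c$ satisfies:

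* **(a)** $\Lambda_c\ge\Lambda_c^0-\eta$ on $\Sigma\times\Sigma$.
* **(b)** For $|x|,|u|<R$, the maximum in (4) is attained by a unique rule, which is analytic in $(x,u)$.
* **(c)** $\Lambda_c(x,u)$ extends holomorphically to the complex region $|x|,|u|<R$, $|\operatorname{Im}c|<1$. There it depends continuously on $\delta$, and $|\Lambda_c-\Lambda^0_c|\le\eta$.

For $b\in\mathbb R^{\mathsf A}$, write $\theta+b$ for the model with reward $r(s,a)+b(a)$.

**Lemma 2.** Fix a resetting model $\theta$, an initial distribution $x_1$, and either performance criterion. For almost every $b$, a single action sequence is optimal for the unregularized problem throughout a neighborhood of $(\theta+b,x_1)$. It is eventually periodic for discounted performance and periodic for average performance.

The lemmas are proved in Appendices A and B.

## VII. Conclusions

Entropy regularization can change the time structure of an optimal agent-state-based policy. On sets of models of positive measure it turns periodic optima into chaotic or quasi-periodic ones, and it makes the required period polynomial in $1/\varepsilon$.

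The results have limits. The models are constructed, their observations carry little information, and their action sets grow with $\beta$. We do not claim that one model is aperiodic for all $\beta$, and we treat only the agent state $z_t=y_t$. Finally, Proposition 1 and Theorem 2 place the worst-case exponent of $1/\varepsilon$, over all finite models, between $1/2$ and $1$. Its exact value remains open.

## Appendix

### A. Proof of Lemma 1

*a) The model.* For $X=(x,v)\in\mathbb C^{2d}$, let $q(X)=x\cdot x+\gamma\,v\cdot v$, with the bilinear dot product. Let $\mathcal B$ be the complex region $|x|,|v|\le R+2$, $|\operatorname{Im}c|\le1$. Choose $R_1\ge R$ such that

$$\operatorname{Re}q(a-X)\ge\gamma|a|^2/2\quad\text{on }\mathcal B,\text{ for all real }a\text{ with }|a|\ge R_1.$$

Let $\Sigma$ contain the ball of radius $R_1+1$.

In $-\Lambda_c^0$, replace each coordinate $t$ of $(x,u)$ by $\sin(\epsilon t)/\epsilon$. For small $\epsilon$, the result $f=f_c$ satisfies $|f+\Lambda^0_c|\le\eta/2$ on $\mathcal B$ and on $\Sigma^2$. It is entire, and it and each of its derivatives are bounded wherever the imaginary parts are bounded. Below, implied constants may depend on $f$ but not on $M$ or $\beta$, and $M$ is large.

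Set $h=1/(\beta M^2)$ and $\mathsf A=\{a\in h\mathbb Z^{2d}:|a|\le R_1\}$. Define $\theta_c$ by (3). Once $M$ is fixed, these models and their small perturbations are $C$-regular with $C$ independent of $\beta$.

*b) The dual function.* For any model, put $o(y)=\sum_sx(s)O(y\mid s)$, $x(s\mid y)=x(s)O(y\mid s)/o(y)$ and $\bar e(s,a)=\sum_{s'}P(s'\mid s,a)e_{s'}$. By (1),

$$\begin{aligned}H(x,v)&:=\max_\pi\{\bar r(x,\pi)+\gamma M\,v\cdot\Phi(x,\pi)\}\\&=\sum_y\frac{o(y)}\beta\ln\sum_a\exp\Big(\beta\sum_sx(s\mid y)\big[r(s,a)+\gamma M\,v\cdot\bar e(s,a)\big]\Big).\end{aligned}\tag{5}$$

Let $Z=\int_{\mathbb R^{2d}}e^{-\beta Mq(a)/2}\,da$, $m_0=\beta^{-1}\ln(Z/h^{2d})$ and $G=H-\frac M2q-m_0$. For the model $\theta_c$,

$$e^{\beta G(X)}=\frac{h^{2d}}Z\sum_{a\in\mathsf A}\psi(a),\qquad\psi(a)=e^{\beta[f(a)-Mq(a-X)/2]}.$$

*c) Estimating the sum on $\mathcal B$.* By the contraction principle, the equation $\frac M2\nabla q(b)=\nabla f(X+b)$ has a holomorphic solution $b=O(1/M)$. Put

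$$g=f(X+b)-\tfrac M2q(b)=f(X)+O(1/M).$$

Shifting the contour to $a=X+b+z$ with $z$ real gives

$$\frac1Z\int\psi=e^{\beta g}\,\mathbb E\,e^{\beta[f(X+b+z)-f(X+b)-\nabla f(X+b)\cdot z]}=e^{\beta g}\big(1+O(1/M)\big).$$

Here $z$ is Gaussian with covariance $O(1/(\beta M))$, and the exponent is $O(\beta|z|^2)$.

Shifting the contour by a unit imaginary vector gives $|\hat\psi(\xi)|\le Ze^{O(\beta M)-|\xi|}$. By Poisson summation, replacing the normalized integral by the normalized sum over $h\mathbb Z^{2d}$ causes an error of at most $e^{O(\beta M)-2\pi\beta M^2}$. By the choice of $R_1$ and since $h\le(\beta M)^{-1/2}$, the grid points outside $\mathsf A$ contribute at most $e^{O(\beta)-\beta M\gamma R_1^2/8}$.

Since $|e^{\beta g}|\ge e^{-O(\beta)}$, both relative errors are $O(1/M)$, uniformly in $\beta\ge1$. Hence $G$ extends holomorphically to $\mathcal B$, and

$$G=f+O(1/M)\ \text{ on }\mathcal B,\qquad G\le f+O(1/M)\ \text{ on }\Sigma^2.\tag{6}$$

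The second bound needs no tail estimate, because for real arguments the omitted terms are positive.

The exponential sums in (5) do not vanish on these compact sets, and $o(y)=1/|\mathsf Y|$ for $\theta_c$. By continuity, the holomorphic extension and (6) persist for $\theta_c+\delta$ with small $\delta$.

*d) Returning to the cost.* From (4) and (5), for every real $v$,

$$\Lambda(x,u)\ge-G(x,v)-\tfrac{\gamma M}2(v-u)\cdot(v-u).\tag{7}$$

Taking $v=u$ proves (a).

The maximizer in (5) is unique, and differentiation shows that it leads to the distribution $v+\partial_vG(x,v)/(\gamma M)$. By Cauchy's estimates and the contraction principle, the equation

$$v+\partial_vG(x,v)/(\gamma M)=u$$

has a holomorphic solution $v=u+O(1/M)$ for $|x|,|u|<R$. It is continuous in $\delta$ and real for real arguments. For this $v$, equality holds in (7), and only the maximizer in (5) attains the maximum in (4). This proves (b). The right side of (7) then equals $-f(x,u)+O(1/M)$, which proves (c). ∎

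### B. Proof of Lemma 2

In $\theta+b$, the expected reward of playing $a'$ after $a$ is

$$g(a,a')=\sum_sP(s\mid a)r(s,a')+b(a').$$

This defines a weighted complete digraph on $\mathsf A$, with loops. In a nearby model, the posterior of the state, given any history whose last action is $a$, is uniformly close to $P(\cdot\mid a)$.

*a) Discounted performance.* Add a start vertex for $x_1$. If a vertex has two optimal successors, continue from both with one optimal deterministic stationary policy of the graph, with transition matrix $\mathsf Q$. The discounted visit counts are distinct rows of $(I-\gamma\mathsf Q)^{-1}$. So the tie places $b$ in one of finitely many hyperplanes.

For all other $b$, every vertex has a strictly best successor. In nearby models, the optimal history-dependent action values are uniformly close to those of the graph. The same successors therefore remain optimal, and they generate an eventually periodic sequence.

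*b) Average performance.* Let $\lambda$ be the largest cycle mean. There is a potential $v$ with $g(a,a')+v(a')-v(a)\le\lambda$, and equality holds along every optimal cycle. For almost every $b$, simple cycles with different vertex sets have different means. Two optimal simple cycles on the same vertex set would yield a shorter optimal one, formed by a chord and an arc. So the optimal simple cycle is unique.

Slightly increasing all weights off this cycle leaves $\lambda$ unchanged. We may therefore choose $v$ so that the inequality is strict on all other edges.

In a nearby model, let $\lambda'$ and $W(s,a)$ be the gain and bias of the cyclic policy, where $a$ is the previous action. They depend continuously on the model, because the chain is irreducible. Normalize $W$ so that $\sum_sP(s\mid a)W(s,a)=v(a)$ in $\theta+b$, and put $W(s,a)=v(a)$ off the cycle. The quantity

$$r(s,a')-\lambda'+\sum_{s'}P(s'\mid s,a')W(s',a')-W(s,a)$$

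vanishes on edges of the cycle. On every other edge, its conditional expectation given the history is negative. Summing over time shows that no policy earns more than $\lambda'$. ∎

### C. Proofs of Theorem 1 and Corollary 1

By $C^1$ approximation, we may assume that $F$ is a polynomial. Apply Lemma 1 to $\Lambda^0(x,u)=|u-F(x)|^2$, with $\mathsf D$ inside the ball of radius $R-1$. By Cauchy's estimates, $E=\Lambda-\Lambda^0$ is $O(\eta)$ in $C^2$ near $\mathsf D^2$. Constants below do not depend on $\eta$ or $\beta$.

*a) Optimal paths almost follow $F$.* Let $(x_t)$ be optimal and put $j_t=x_{t+1}-F(x_t)$. If $x_t\in\mathsf D$, then following $F$ from $x_t$ is feasible and costs at most $\eta/(1-\gamma)$. By Lemma 1(a), the actual continuation costs at least $|j_t|^2-\eta/(1-\gamma)$. Tails of optimal paths are optimal, so $j_t=O(\sqrt\eta)$. For small $\eta$, induction keeps the path in $\mathsf D$.

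Varying $x_{t+1}$ is feasible by Lemma 1(b), and gives

$$j_t=\gamma DF(x_{t+1})^\top j_{t+1}-\tfrac12\partial_2E(x_t,x_{t+1})-\tfrac\gamma2\partial_1E(x_{t+1},x_{t+2}).\tag{8}$$

*b) Comparing two optimal paths.* Choose $1<\lambda<\nu<\gamma^{-1/2}$ with $\|DF^m\|<\lambda^m$ on $\mathsf D$. For small $\eta$, products of $n$ consecutive matrices $DF(x_t)$ have norm $O(\lambda^n)$. For small $r_0$, the map $F$ is $\lambda$-Lipschitz on $\mathsf D$ in the metric

$$\min\Big\{r_0,\ \sum_{n=0}^{m-1}\lambda^{-n}|F^n(x)-F^n(x')|\Big\},$$

which is comparable to the Euclidean metric.

Take two optimal paths, and measure sequences by $\|y\|_*=\sup_t\nu^{-t}|y_t|$. Iterating $x_{t+1}=F(x_t)+j_t$ in the above metric gives

$$\|x-x'\|_*=O\big(|x_1-x_1'|+\|j-j'\|_*\big).$$

Subtracting the two copies of (8) gives

$$j_t-j_t'=\gamma DF(x_{t+1})^\top(j_{t+1}-j'_{t+1})+O\big(\sqrt\eta\,\nu^t\|x-x'\|_*\big).$$

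The sequences are bounded and $\gamma\lambda\nu<1$, so iteration yields $\|j-j'\|_*=O(\sqrt\eta\,\|x-x'\|_*)$. For small $\eta$ we conclude that

$$\|j-j'\|_*=O\big(\sqrt\eta\,|x_1-x_1'|\big).$$

Thus the optimal path is unique, and so is the policy by Lemma 1(b). The map $\tilde F(x_1)=F(x_1)+j_1$ has the required properties. This proves Theorem 1.

*c) The doubling map.* Identify $\mathbb R^2$ with $\mathbb C$, and choose $m\ge2$ with $16\gamma^m<1$. Let $\mathsf D_0=\{1/2\le|x|\le3/2\}$ and $\mathsf D=\bigcup_{n=0}^{m-1}(4n+\mathsf D_0)$. For $x\in\mathsf D_0$, define

$$F(4n+x)=4(n+1)+x/|x|\quad(n<m-1),\qquad F(4(m-1)+x)=(x/|x|)^2,$$

and extend $F$ smoothly. Then $\|DF^m\|\le4$ on $\mathsf D$, so Theorem 1 applies. For small $\varepsilon$, in lifted polar coordinates on $\mathsf D_0$,

$$\tilde F^m(\vartheta,\varrho)=\big(2\vartheta+g_1(\vartheta,\varrho),\ 1+g_2(\vartheta,\varrho)\big),$$

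where $g_1,g_2$ are bounded, $2\pi$-periodic in $\vartheta$, and $\frac1{10}$-Lipschitz.

Let $\vartheta_n$ be the lifted angle after $n$ iterations of $\tilde F^m$. The limit $\Theta=\lim2^{-n}\vartheta_n$ is uniform. It satisfies $\Theta\circ\tilde F^m=2\Theta$, and $\Theta-\vartheta$ is bounded and periodic. This proves part 2.

*d) Aperiodicity.* If two points have differences satisfying $|\delta\varrho|\le\delta\vartheta$, so do their images, and $\delta\vartheta$ grows by a factor of at least $1.8$. Equal values of $\Theta$ would keep $\delta\vartheta$ bounded. Hence $\Theta$ is injective on each lifted circle $\varrho=\text{const}$, and the set where $\Theta\in2\pi\mathbb Q$ has zero area.

Suppose $\pi_{t+L}-\pi_t\to0$. Then $x_{t+Lm}-x_t\to0$ by (2), so $2^n(2^L-1)\Theta(x_1)\to0$ in $\mathbb T$. An orbit of the doubling map that tends to zero must reach zero, so $\Theta(x_1)\in2\pi\mathbb Q$. This proves part 3.

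The open set of models constructed above contains a resetting model. Apply Lemma 2 to it, with a small $b$ and an interior point of $\mathsf D_0$. The resulting neighborhood gives $\mathcal M$, $\mathcal R$ and part 1. ∎

### D. Proof of Theorem 2

*a) The target cost.* Write $x,u\in(\mathbb R^2)^k$, and let $\operatorname{Rot}(c_j)$ be rotation by $c_j$. Set

$$\Lambda_c^0(x,u)=\sum_{j=1}^k\Big[|u_j-\operatorname{Rot}(c_j)x_j|^2+(|x_j|^2-1)^2+(|u_j|^2-1)^2\Big].$$

Use coordinates $x_j=e^{\sigma_j}(\cos\vartheta_j,\sin\vartheta_j)$, and likewise $(\vartheta',\sigma')$ for $u$. Put

$$\mathsf d^2=|\vartheta'-\vartheta-\omega|_{\mathbb T}^2+|\sigma|^2+|\sigma'|^2.$$

Then $\Lambda^0_\omega$ vanishes exactly where $\mathsf d=0$, and near this set

$$\Lambda^0_\omega=|\vartheta'-\vartheta-\omega|_{\mathbb T}^2+|\sigma'-\sigma|^2+4|\sigma|^2+4|\sigma'|^2+O(\mathsf d^3).\tag{9}$$

Fix $r_0\in(0,1/4)$ such that $\Lambda^0_\omega\ge\frac34\mathsf d^2$ whenever $\mathsf d\le r_0$.

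By Borel–Cantelli, there are $\kappa>0$ and a compact set $\mathcal W\subset\mathbb T^k$, of positive measure and diameter at most $r_0/2$, whose elements are $\kappa$-Diophantine and satisfy

$$|L\omega|_{\mathbb T}\ge\kappa L^{-1/k}(\ln 2L)^{-2}\qquad(L\ge1).\tag{10}$$

Apply Lemma 1 with $\gamma=1$ and $\eta=\epsilon^2$. Take $R$ large enough to contain the image of the complex region $|\operatorname{Im}\vartheta_j|,|\sigma_j|\le2$. Fix a small perturbation $\delta$. In steps b) to e), constants depend only on $k$ and $\kappa$, and $\epsilon$ is small in terms of them.

*b) An invariant torus.* Let $\omega\in\mathcal W$ and $|c-\omega|\le\epsilon$, so that $\Lambda=\Lambda_c=\Lambda_\omega^0+O(\epsilon)$. Write $g^\pm=g(\cdot\pm\omega)$. In the coordinates $(\vartheta,\sigma)$, we seek $K(\vartheta)=(\vartheta,0)+U(\vartheta)$, with $U$ periodic, such that

$$e:=\partial_1\Lambda(K,K^+)+\partial_2\Lambda(K^-,K)=0.\tag{11}$$

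For $U=0$ we have $\|e\|_1=O(\epsilon)$. We describe one Newton step, assuming that $\ell\in[1/2,1]$ and that $\|U\|_\ell+\|DU\|_\ell$ is below a small constant.

Let $\Lambda_{ij}$ be the blocks of the Hessian at $(K,K^+)$. The linearization of (11) is

$$\mathcal J\Xi=(\Lambda_{11}+\Lambda_{22}^-)\Xi+\Lambda_{12}\Xi^++\Lambda_{21}^-\Xi^-.$$

Put $T=DK$ and $N=\binom0I$. Differentiating the definition of $e$ gives $\mathcal JT=De$. Also $\langle T^\top e\rangle=0$, since it is the mean of the gradient of $\Lambda(K,K^+)$. Direct expansion gives

$$T^\top\mathcal J\Xi-(De)^\top\Xi=W-W^-,\qquad W=T^\top\Lambda_{12}\Xi^+-(T^+)^\top\Lambda_{21}\Xi.\tag{12}$$

Let $B=T^\top\Lambda_{12}T^+$ and $S=B-B^\top$. Taking $\Xi=T$ in (12) gives

$$S-S^-=T^\top De-(De)^\top T.$$

Moreover, $S=Dp-(Dp)^\top$ for $p=T^\top\partial_1\Lambda(K,K^+)$, so $\langle S\rangle=0$. Fact 1 therefore bounds $S$ linearly in $e$.

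We look for a correction $\Xi=T\xi+N\nu$, and write $\zeta=\xi^+-\xi$. First solve $\varphi-\varphi^-=-T^\top e$ by Fact 1. Then solve the following system for $\zeta$ of mean zero, a constant vector $\mu$, and $\nu$:

$$\begin{aligned}B\zeta+T^\top\Lambda_{12}N\nu^+-(T^+)^\top\Lambda_{21}N\nu-\mu&=\varphi,\\ N^\top\big[\Lambda_{12}T^+\zeta-(\Lambda_{21}T\zeta)^-+\mathcal J(N\nu)\big]&=-N^\top e.\end{aligned}$$

By (9), the operator on the left is close in norm to

$$(\zeta,\mu,\nu)\mapsto(-2\zeta-\mu,\ 20\nu-2\nu^+-2\nu^-).$$

It thus has a uniformly bounded inverse on every strip of width at most $\ell$. Finally, recover $\xi$ from $\zeta$ by Fact 1.

In (12) we now have $W=\varphi+\mu+S\xi$. Together with

$$\mathcal J(T\xi)=(De)\xi+\Lambda_{12}T^+\zeta-(\Lambda_{21}T\zeta)^-,$$

this yields

$$T^\top(\mathcal J\Xi+e)=(De)^\top\Xi+S\xi-(S\xi)^-,\qquad N^\top(\mathcal J\Xi+e)=N^\top(De)\xi.$$

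The matrix $[T\ N]$ is close to the identity, and both right sides are quadratic in $e$. Fact 1, Cauchy's estimates and Taylor's formula give constants $C_1,C_2$ such that, for $0<\tau\le1/4$,

$$\|\Xi\|_{\ell-\tau}+\|D\Xi\|_{\ell-\tau}\le C_1\tau^{-C_2}\|e\|_\ell,\qquad\|e_{\rm new}\|_{\ell-\tau}\le C_1\tau^{-C_2}\|e\|_\ell^2,$$

as long as the correction remains small.

Start from $\ell=1$ and use $\tau_n=2^{-n-2}$ for $n\ge0$. The $n$th error is at most $(O(\epsilon))^{2^n}$, and the corrections sum to $O(\epsilon)$. This maintains the smallness assumption. The limit solves (11), is real on $\mathbb T^k$, and satisfies $\|U\|_{1/2}+\|DU\|_{1/2}=O(\epsilon)$. It is continuous in $c$ by uniform convergence.

*c) Choosing $c$.* Define

$$p_1=T^\top\partial_2\Lambda(K^-,K),\qquad p_2=N^\top\partial_2\Lambda(K^-,K).$$

Let $U_1$ be the angular part of $U$. Since $\Lambda=\Lambda_c^0+O(\epsilon^2)$, expanding gives

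$$p_1=2(\omega-c+U_1-U_1^-)+O(\epsilon^2).$$

Hence the continuous map $c\mapsto c+\langle p_1\rangle/2=\omega+O(\epsilon^2)$ sends the ball $|c-\omega|\le\epsilon$ into itself. By Brouwer's theorem, some $c$ in this ball has $\langle p_1\rangle=0$.

Call a pair $(c,\omega)$, with $\omega\in\mathcal W$ and $|c-\omega|\le\epsilon$, *good* if (11) has a solution that obeys the above bounds and has $\langle p_1\rangle=0$. Every $\omega\in\mathcal W$ belongs to a good pair.

*d) Global optimality.* Fix a good pair. From now on, let $(\vartheta,\sigma)$ label the point $K(\vartheta)+(0,\sigma)$, and compute $\mathsf d$ in these coordinates. This change is $O(\epsilon)$-close to the identity in $C^3$.

Let $g=\Lambda(K,K^+)$. By (11), where $\mathsf d=0$ the gradient of $\Lambda$ is $-(p_1,p_2)$ in its first argument and $(p_1^+,p_2^+)$ in its second. In particular, $\nabla g=p_1^+-p_1$.

Solve $\chi^+-\chi=g-\langle g\rangle$. The function $\nabla\chi-p_1$ is invariant under rotation by $\omega$ and has mean zero, so it vanishes. Define

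$$V(\vartheta,\sigma)=\chi(\vartheta)+p_2(\vartheta)\cdot\sigma.$$

Multiply $V$ by a fixed cutoff that equals one for $|\sigma|\le1/2$ and zero for $|\sigma|\ge1$, and extend it by zero to $\Sigma$. Both $V$ and $\langle g\rangle$ are $O(\epsilon)$ in $C^2$.

The function

$$\mathcal D(x,u)=\Lambda(x,u)-\langle g\rangle+V(x)-V(u)$$

vanishes together with its gradient where $\mathsf d=0$. On $\{\mathsf d\le r_0\}$ it is $O(\epsilon)$-close in $C^2$ to the function (9). Elsewhere on $\Sigma^2$, $\Lambda^0_\omega$ is bounded away from zero and Lemma 1(a) applies. Consequently, for constants $c_3,C_3>0$,

$$\tfrac12\mathsf d^2\le\mathcal D\le C_3\mathsf d^2\ \text{ if }\mathsf d\le r_0,\qquad\mathcal D\ge c_3\ \text{ otherwise}.\tag{13}$$

Since $V$ telescopes, the least average cost is $\langle g\rangle$, and the path $x_t=K(t\omega)$ attains it. Lemma 1(b) supplies the rules $\Pi(t\omega)$. By (2), they are optimal from every initial distribution. This proves part 2.

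*e) Good parameters have positive measure.* Let $(c,\omega)$ and $(c',\omega')$ be good. Write $\langle\cdot\rangle$ and $\langle\cdot\rangle'$ for time averages along their optimal paths. In the coordinates of the first pair, the second path has $\mathsf d\le r_0$ and mean angular increment $\omega'$. Thus $a:=(\langle\mathsf d^2\rangle')^{1/2}\ge|\omega-\omega'|$.

Put $E=\Lambda_c-\Lambda_{c'}$. By (13) and the optimality of the second path for $c'$,

$$a^2/2\le\langle\Lambda_c\rangle'-\langle\Lambda_c\rangle\le\langle E\rangle'-\langle E\rangle.$$

By Cauchy's estimate in $c$, $E=O(|c-c'|)$ on the complex region. Use Fact 1 to write $E(K,K^+)=\langle E\rangle+\chi_E^+-\chi_E$. The function

$$E-\langle E\rangle-\chi_E(\vartheta')+\chi_E(\vartheta)$$

vanishes where $\mathsf d=0$ and has gradient $O(|c-c'|)$. Averaging it along the second path gives $\langle E\rangle'-\langle E\rangle=O(|c-c'|\,a)$. Therefore

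$$|\omega-\omega'|\le a=O(|c-c'|).$$

So the good values of $c$ are mapped onto $\mathcal W$ by a Lipschitz map. Their measure is at least a constant $c_4>0$ that does not depend on $\delta$. The set of good $(\delta,c)$ is closed, by compactness of $\mathcal W$ and Montel's theorem.

*f) The loss of each period.* Fix a good pair. By (2), the path of an $L$-periodic policy converges to an $L$-periodic path. The loss of the policy is at least the average of $\mathcal D$ over that cycle.

If some step of the cycle lies outside $\{\mathsf d\le r_0\}$, this average is at least $c_3/L$. Otherwise, the deviations $\vartheta_{t+1}-\vartheta_t-\omega$ sum to $-L\omega$ in $\mathbb T^k$. By (13) and Cauchy–Schwarz, the average is then at least $|L\omega|_{\mathbb T}^2/(2L^2)$. Either case gives the lower bound in part 3.

For the upper bound, let $\tilde\omega$ be a point of $(2\pi/L)\mathbb Z^k$ nearest to $\omega$. By Lemma 1(b), an $L$-periodic policy realizes the path $K(t\tilde\omega)$ at cost $\Lambda$. Along this path, $\mathsf d=|L\omega|_{\mathbb T}/L$. We have $\mathcal D=O(\mathsf d^2)$, by (13) if $\mathsf d\le r_0$ and by boundedness otherwise. This proves part 3.

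By Dirichlet's theorem, some $L\le\bar L$ has $|L\omega|_{\mathbb T}=O(\bar L^{-1/k})$. By (10), this $L$ is at least $\bar L^{1-o(1)}$. Together with part 3 and (10), this proves part 4.

*g) Combining the steps.* Let $\mathcal P$ be the interior of the set of models that satisfy part 1. By Lemma 2 and Fubini's theorem, there is an arbitrarily small $b$ such that $\theta_c+b\in\mathcal P$ for almost every $c$. Since $\mathcal P$ is open, the measure of $\{c:\theta_c+\delta\notin\mathcal P\}$ tends to zero as $\delta\to b$.

For all $\delta$ near $b$, the good values of $c$ with $\theta_c+\delta\in\mathcal P$ therefore have measure at least $c_4/2$. By Fubini's theorem again, there is a $c$ for which the corresponding set of $\delta$ has positive measure. Its translate by $\theta_c$ is a set of models of positive measure that satisfy parts 1–4. ∎
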